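\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eu}{\mathrm e}

\title{\bf A Model-free Method for Testing Monotone Similarity of Matched Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe two networks on the same $n$ nodes and ask whether the edge probabilities of one are an unknown function of those of the other. No network model is assumed under the null hypothesis. We construct one test that covers every family of nondecreasing functions, from equality and scaling to the hypothesis that the networks merely rank the node pairs in the same order. Its level holds in finite samples, for all probability matrices and any estimator of them. Against alternatives of rank $d$ with edge probabilities at most $\rho$, it detects a normalized Frobenius distance of order $\sqrt{d/(n\rho)}$. For fixed $d$ this is the minimax rate, so an arbitrary monotone relation is no harder to test than equality. For growing $d$ and the ranking hypothesis, the rate is optimal within a factor $\sqrt{\log n}$. We also classify all continuous relations through the origin. Proportional relations can be tested exactly when the number of edges diverges, the other monotone relations exactly when the degree diverges, and non-monotone relations cannot be tested at any density.
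\end{abstract}

\section{Introduction}

Let $A_1$ and $A_2$ be the adjacency matrices of two simple undirected networks on the same $n$ labeled nodes, and let $\cE$ be the set of the $N=n(n-1)/2$ node pairs. Unless stated otherwise, the variables $A_k(e)\sim\text{Bernoulli}(P_k(e))$, for $e\in\cE$ and $k=1,2$, are independent. Each network is observed once.

\citet{bhadra} formulate similarity as the hypothesis $\tau(P_1)=\tau(P_2)$ for a feature $\tau$. Their method fits a network model, transforms the fitted matrices into \emph{null-restricted} estimates, and bootstraps from these. They carry this out for equality, $P_2=P_1$, and for scaling, $P_2=cP_1$. Two difficulties remain. The null-restricted transformation is available only for these two features, and they pose its extension as an open problem. The calibration also relies on the model, and they report that every method they compare can fail when the model is wrong.

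Equality and scaling are narrow notions. Observing the same contact process for a longer time replaces $p$ by $1-(1-p)^c$, and changing the intercept of a latent space model multiplies all the odds by a constant. More generally, two kinds of interaction may both be driven by one latent tie strength, each in its own way. Then $P_2(e)=f(P_1(e))$ for an unknown nondecreasing $f$. We call this \emph{ordinal similarity}. Up to ties, its feature $\tau(P)$ is the ranking of the entries of $P$.

This paper resolves both difficulties for notions of similarity defined by a family of monotone functions acting on the edge probabilities. We give a null-restricted transformation for every such family, and use the inner product of the two held-out residuals as the test statistic. Under the null, the mean of this inner product is nonnegative however poor the estimates are. This gives a finite-sample level without any model (Theorem~\ref{thm:level}). Under the alternative, the test detects a departure as soon as it exceeds a multiple of the estimation error and a sampling error (Theorems~\ref{thm:power} and~\ref{thm:rate}). Theorems~\ref{thm:minimax} and~\ref{thm:overlap} show that these rates are optimal, up to a logarithm when the rank grows. Theorem~\ref{thm:class} shows that monotonicity is the exact limit of what can be tested, and that proportionality is the only relation testable at bounded degree.

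Model-free results are well developed for equality. \citet{auerbach} gives exact randomization tests, \citet{ghosh} obtain minimax rates in operator norm from one pair of networks, and \citet{dan} treats entrywise norms with repeated networks. We do not improve on their results for equality. Within models, \citet{jin} give an optimal test of equality under degree-corrected mixed membership, and \citet{brahma} test equality of subspaces. The two closest works are \citet{tang} and \citet{wang}. The first tests scaling and node-wise scaling for random dot product graphs with an eigengap and degree above $(\log n)^{2+\epsilon}$. The second compares rankings through the Spearman correlation of the estimated probabilities. It proves consistency for smooth latent distance models with at least logarithmic degree, against alternatives at a non-vanishing distance. Both guarantees are asymptotic and require the model to hold under the null. We know of no earlier model-free test, minimax rate or classification for general monotone relations.

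Several ingredients are classical. Our parametrization of a monotone curve is that of \citet{minty}. The nonnegative covariance caused by a monotone latent variable is the basis of tests in item response theory \citep{rosenbaum}. The link between a covariance and a difference of variances goes back to \citet{pitman}, and products of residuals are used for conditional independence by \citet{shah}. We split node pairs as in \citet{li}. Our calibration is of the kind used in universal inference and betting \citep{wasserman,waudby}; see \citet{yanchenko} for universal inference on a single network.

Section~\ref{sec:method} presents the method, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} discusses what remains open.

\section{Problem statement and methodology}\label{sec:method}

A \emph{monotone link} is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. To allow node effects and covariates, we let the link depend on the pair. Let $\cF$ be any nonempty family of arrays $f=(f_e)_{e\in\cE}$ of monotone links. We test
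\[
H_0(\cF):\quad\text{for some } f\in\cF,\quad P_2(e)=f_e(P_1(e))\ \text{ for all } e\in\cE .
\]
No structure is imposed on $P_1$. For $x\in\R^\cE$ we write $\|x\|^2=\sum_e x(e)^2$, which is half the squared Frobenius norm of the corresponding matrix.

The idea is as follows. Suppose that $H_0(\cF)$ holds with array $f$, and let $(p,q)$ be any point on the graph of $f_e$. By monotonicity,
\begin{equation}\label{eq:key}
\E\big[(A_1(e)-p)(A_2(e)-q)\big]=\big(P_1(e)-p\big)\big(f_e(P_1(e))-f_e(p)\big)\ge0 .
\end{equation}
If instead $(P_1(e),P_2(e))$ lies off the graph, we can reach the graph by raising one coordinate and lowering the other. At the point reached, the expectation in \eqref{eq:key} is negative. An estimator is needed only to locate this point, so its errors can reduce the power but cannot raise the level.

\subsection{Null-restricted estimates}

Put each pair in a \emph{test set} $\cT$ with probability $1/2$, independently of the other pairs and of the data. The remaining pairs, with their edge indicators in both networks, form the \emph{training data}. Choose scales $\rho_1,\rho_2\in(0,1/2]$. From the training data, compute an estimate $\hat H\in[0,1]^\cE$ of
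\[
H=\frac12\Big(\frac{P_1}{\rho_1}+\frac{P_2}{\rho_2}\Big).
\]
The map $p\mapsto\frac12(p/\rho_1+f_e(p)/\rho_2)$ is continuous and strictly increasing from $0$ to $\infty$. So for each $h\in[0,1]$ it equals $h$ at exactly one $p$, and we can define $g^f_e(h)$ by
\[
p/\rho_1=h+g_e^f(h),\qquad f_e(p)/\rho_2=h-g_e^f(h).
\]
Both left sides are nonnegative and nondecreasing in $h$. Therefore
\begin{equation}\label{eq:lip}
|g_e^f(h)|\le h,\qquad |g_e^f(h)-g_e^f(h')|\le|h-h'| .
\end{equation}
For a vector $h\in[0,1]^\cE$, let $g^f(h)$ have entries $g_e^f(h(e))$. The null-restricted estimates are
\begin{equation}\label{eq:restrict}
\hat P_1^f=\rho_1\{\hat H+g^f(\hat H)\},\qquad \hat P_2^f=\rho_2\{\hat H-g^f(\hat H)\}.
\end{equation}
They satisfy $H_0(\cF)$, and $0\le\hat P_k^f(e)\le2\rho_k\le1$. For the link $f(p)=\rho_2p/\rho_1$ we have $g^f=0$, and \eqref{eq:restrict} reduces to the pooled estimators that \citet{bhadra} use for equality and scaling.

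\subsection{Test of monotone similarity}

Define
\begin{align}
T&=\sup_{f\in\cF}\ \sum_{e\in\cT}\big(A_1(e)-\hat P_1^f(e)\big)\big(A_2(e)-\hat P_2^f(e)\big),\label{eq:T}\\
V&=\sum_{e\in\cT}\big(A_1(e)+4\rho_1^2\big)\big(A_2(e)+4\rho_2^2\big).\label{eq:V}
\end{align}
Large negative values of $T$ are evidence against the null, and $V$ serves as a variance bound. With $\lambda=\min\{1/2,(N\rho_1\rho_2)^{-1/2}\}$, the p-value is
\begin{equation}\label{eq:p}
\hat p=\min\{1,\exp(\lambda T+\lambda^2V)\}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Test of monotone similarity}\\
\textbf{Input:} networks $A_1,A_2$; family $\cF$; scales $\rho_1,\rho_2$; level $\alpha$.
\begin{enumerate}
\item Split the node pairs at random into training and test pairs.
\item Compute $\hat H$ from the training data.
\item Compute $T$ and $V$ on the test pairs, using \eqref{eq:restrict}--\eqref{eq:V}.
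\item Reject $H_0(\cF)$ if the p-value \eqref{eq:p} is at most $\alpha$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{remark}
Computing $T$ is a least squares problem. Put $Y_k=A_k/\rho_k$, and let $\|\cdot\|_\cT$ be the norm restricted to $\cT$. Then
\begin{equation}\label{eq:ls}
\frac{T}{\rho_1\rho_2}=\Big\|\frac{Y_1+Y_2}2-\hat H\Big\|_\cT^2-\inf_{f\in\cF}\Big\|\frac{Y_1-Y_2}2-g^f(\hat H)\Big\|_\cT^2 .
\end{equation}
So the test rejects when the difference of the networks is harder to predict than their sum.
\end{remark}

\subsection{Link families and estimators}\label{sec:fam}

\begin{itemize}
\item \textbf{Common links.} Here $f_e=f$ for all $e$, and $f$ ranges over an arbitrary set of monotone links. Examples are equality, scaling, proportional odds and $1-(1-p)^c$. The \emph{ordinal family} consists of all monotone links. For this family the infimum in \eqref{eq:ls} equals the minimum over all $1$-Lipschitz $g$ with $g(0)=0$, which is a convex quadratic program.

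\item \textbf{Index families.} Here $f_e(p)=\psi(p,z_e'\theta)$, with known $z_e\in\R^m$ and unknown $\theta\in\R^m$. The known function $\psi(p,b)$ is a monotone link in $p$ and is nondecreasing in $b$. This covers adjustment for dyadic covariates. With $m=n$ it covers the node-wise scaling $P_2(i,j)=\eu^{\theta_i+\theta_j}P_1(i,j)$ of \citet{tang}. The problem \eqref{eq:ls} need not be convex for these families.

\item \textbf{Spectral estimator.} Any estimator may be used in Step 2. For explicit rates we use singular value thresholding \citep{chatterjee,xu}. Let $B_k$ be the adjacency matrix of the training edges of $A_k$, after removing all edges at nodes whose training degree exceeds $20n\rho_k$. Keep the eigencomponents of $2B_k$ whose eigenvalues exceed $C_0\sqrt{n\rho_k}$ in absolute value, where $C_0$ is the absolute constant of Lemma~\ref{lem:pilot}. Clip the entries to $[0,\rho_k]$ to obtain $\hat P_k$, and set $\hat H=\frac12(\hat P_1/\rho_1+\hat P_2/\rho_2)$. No rank has to be supplied.
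\end{itemize}

\section{Theoretical results}\label{sec:theory}

We first establish validity and power, then optimality, and finally the classification of testable relations. The proofs are in the supplementary materials. Throughout, $\alpha,\beta\in(0,1)$ and $\rho_*=\min(\rho_1,\rho_2)$.

\subsection{Validity and power}

\begin{theorem}\label{thm:level}
Let $\cF$ be any family and let $H_0(\cF)$ hold. Suppose that the vectors $(A_1(e),A_2(e))$, $e\in\cE$, are independent, and that $\operatorname{Cov}(A_1(e),A_2(e))\ge0$ for each $e$. Let $\rho_1,\rho_2\in(0,1/2]$ and $\hat H\in[0,1]^\cE$ be arbitrary functions of the training data. Then, for every $n$,
\[
\Pr(\hat p\le\alpha)\le\alpha .
\]
\end{theorem}

The theorem allows the two networks to be positively correlated edge by edge, and the scales need not bound the edge probabilities. Applied to the families $\{f\}$, it also gives a finite-sample confidence set for the link.

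For power we use the following condition.
\begin{itemize}
\item[(C.1)] The networks are independent, the scales $\rho_k\in(0,1/2]$ are nonrandom, and $P_k(e)\le\rho_k$ for all $e$ and $k=1,2$.
\end{itemize}
The departure from the null is measured by the normalized Frobenius distance $D$, where
\[
D^2=\inf\Big\{\frac1{2N}\sum_{k=1}^2\frac{\|P_k-Q_k\|^2}{\rho_k^2}:\ (Q_1,Q_2)\text{ satisfies }H_0(\cF)\Big\}.
\]
Under (C.1), $D\le1$. Let $\cN(\eta)$ be the least integer such that, for every $h\in[0,1]^\cE$, the set $\{g^f(h):f\in\cF\}$ contains an $\eta$-net in the maximum norm with at most $\cN(\eta)$ elements.

\begin{theorem}\label{thm:power}
There is a constant $C=C(\alpha,\beta)$ with the following property. Suppose that (C.1) holds, that $0<\varepsilon\le D$, and that
\begin{equation}\label{eq:cond}
N\rho_1\rho_2\,\varepsilon^4\ge C^2,\qquad N\rho_*\varepsilon^2\ge C\log\cN(\varepsilon^2/C).
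\end{equation}
Then, for any estimator $\hat H$,
\[
\Pr(\hat p>\alpha)\le\beta+\Pr\big(\|\hat H-H\|^2>N\varepsilon^2/C\big).
\]
\end{theorem}

For common links $\log\cN(\eta)\le4/\eta$, so the second condition in \eqref{eq:cond} follows from the first with a larger constant. The size of the family then plays no role. To state the resulting rates, regard $P_k$ as a matrix with zero diagonal and put
\[
b_d=\max_{k=1,2}\ \min_{\operatorname{rank}L\le d}\frac{\|P_k-L\|_F}{n\rho_k},\qquad
r_n^2=\min_{d\ge1}\Big(b_d^2+\frac d{n\rho_*}\Big).
\]

\begin{theorem}\label{thm:rate}
There is a constant $C'=C'(\alpha,\beta)$ such that, under (C.1), Algorithm 1 with the spectral estimator has power at least $1-\beta$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\cF$ is any family of common links, and $D^2\ge C'r_n^2$.
\item[(ii)] $\cF$ is an index family, and $D^2\ge C'\{r_n^2+m\log n/(N\rho_*)\}$.
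\end{enumerate}
\end{theorem}

Let $\cP_d$ be the class of pairs in which each $P_k$ is the off-diagonal part of a symmetric matrix of rank at most $d$ with entries in $[0,\rho_k]$. These classes cover the Chung--Lu model, random dot product graphs, and the ordinary, degree-corrected and popularity-adjusted blockmodels. On $\cP_d$ we have $b_d^2\le1/n$, so $r_n^2\le2d/(n\rho_*)$. No eigengap or community recovery is required. For node-wise scaling the squared rate is $(d+\log n)/(n\rho_*)$.

\begin{remark}
Let $P_k(i,j)=\rho_kW_k(x_i,x_j)$, where the $x_i$ are i.i.d.\ and $W_1,W_2$ are fixed symmetric measurable kernels with values in $[0,1]$. Each $W_k$ is an $L^2$ limit of bounded kernels of finite rank, so $r_n\to0$ in probability whenever $n\rho_*\to\infty$. For common links, the test is therefore consistent against every such pair with $D$ bounded away from zero. This includes latent space models and requires no smoothness.
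\end{remark}

\subsection{Optimality}

Let $\varepsilon^*(\cF,d)$ be the infimum of the $\varepsilon$ for which some level-$\alpha$ test of $H_0(\cF)$ has power at least $1-\beta$ at every pair in $\cP_d$ with $D\ge\varepsilon$.

\begin{theorem}\label{thm:minimax}
Let $\alpha+\beta<1$. There are positive constants $c_1,c_2,n_0$, depending only on $\alpha$ and $\beta$, such that the following hold for $n\ge n_0$ and $d\ge3$.
\begin{enumerate}
\item[(i)] If $\cF$ is any family of common links that contains $p\mapsto\rho_2p/\rho_1$, and $n\rho_*\ge1$, then
\[
\frac{c_1}{n\rho_*}\le\varepsilon^*(\cF,d)^2\le\frac{c_2\,d}{n\rho_*}.
\]
\item[(ii)] If $\cF$ is the ordinal family, $\rho_1=\rho_2=\rho$ and $d\le n\rho/\log n$, then
\[
\frac{c_1\,d}{n\rho\log n}\le\varepsilon^*(\cF,d)^2\le\frac{c_2\,d}{n\rho}.
\]
\end{enumerate}
\end{theorem}

For fixed rank, every hypothesis between a known proportion and ordinal similarity thus has the same minimax rate, $(n\rho_*)^{-1/2}$. The null pairs used in the proof belong to $\cP_d$. Hence the lower bounds also apply to tests that assume the low-rank model under the null.

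The next bound holds at each individual alternative. It shows that the effective sample size for ordinal similarity is the expected number of edges common to both networks.

\begin{theorem}\label{thm:overlap}
Suppose that, for some $c,\delta>0$ and all $e$,
\[
\eu^{-\delta}cP_1(e)\le P_2(e)\le\eu^{\delta}cP_1(e),\qquad P_1(e),P_2(e)\le\eu^{-2\delta}/2 .
\]
Put $I=4\sinh^4(\delta)\sum_eP_1(e)P_2(e)$. At $(P_1,P_2)$, every level-$\alpha$ test of ordinal similarity has power at most
\[
\min\Big\{\alpha+\tfrac12\sqrt{\eu^I-1},\ \ 1-(1-\alpha)^2\eu^{-I}\Big\}.
\]
\end{theorem}

\begin{remark}
For the ordinal family, neither the first condition in \eqref{eq:cond} nor the requirement on $\hat H$ can be weakened by more than a constant factor. For the first, take balanced signs $s_i$ and small $\delta$, and let $P_k(i,j)=\rho_k\{1+(-1)^k\delta s_is_j\}/2$. Then $D\asymp\delta$ by Lemma~\ref{lem:couple}. By Theorem~\ref{thm:overlap}, no test has power much above $\alpha$ when $N\rho_1\rho_2\delta^4$ is small, even if it knows this alternative. For the second, let $P_k(e)=\rho_k(1\pm\delta)/2$, with independent random signs for all $e$ and $k$. Then $D\asymp\delta$ with high probability, and $\hat H\equiv1/2$ has entrywise error at most $\delta/2$. Yet the data have exactly the law of the null pair $P_k\equiv\rho_k/2$.
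\end{remark}

\subsection{Which relations can be tested}

We now drop monotonicity. Let $\varphi:[0,1]\to[0,1]$ be any continuous function with $\varphi(0)=0$, let $\rho_n\in(0,1/2]$, and consider
\[
H_0(\varphi):\quad P_1(e)\le\rho_n\ \text{ and }\ P_2(e)=\rho_n\,\varphi(P_1(e)/\rho_n)\ \text{ for all } e .
\]
Call $\varphi$ \emph{testable} if some sequence of level-$\alpha$ tests has power tending to one at each Erd\H os--R\'enyi pair $P_1\equiv\rho_nx$, $P_2\equiv\rho_ny$ with $x,y\in(0,1)$ and $y\ne\varphi(x)$. This is a minimal requirement for a useful test.

\begin{theorem}\label{thm:class}
\begin{enumerate}
\item[(a)] If $\varphi$ is linear, it is testable if and only if $n^2\rho_n\to\infty$.
\item[(b)] If $\varphi$ is nondecreasing and not linear, it is testable if and only if $n\rho_n\to\infty$.
\item[(c)] If $\varphi$ is not monotone, it is not testable for any $\rho_n$. There is an Erd\H os--R\'enyi pair with $y\ne\varphi(x)$ at which every level-$\alpha$ test has power at most $\alpha$, for every $n$.
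\end{enumerate}
\end{theorem}

Equality and scaling are therefore the only relations of this form that can be tested at bounded degree. Every other relation that can be tested at all is tested by Algorithm 1, over the whole range of densities where this is possible.

\section{Discussion}\label{sec:disc}

The pooled estimators of \citet{bhadra} extend to every monotone relation between edge probabilities. Combined with the inner product of residuals, they give a test in which a network model affects only the power.

Some questions remain. Theorem~\ref{thm:minimax}(ii) leaves a factor $\sqrt{\log n}$ when the rank grows, and we do not know whether the logarithm for node-wise scaling is needed. Our optimality statements concern rates. The p-value is conservative, the power results treat the scales $\rho_k$ as known, and we have not studied the method numerically. Finally, features such as subgraph counts and spectra do not define entrywise relations and are not covered. Inequality \eqref{eq:key} has an analogue for monotone operators on the whole matrix, but that analogue is not preserved by restriction to the test pairs.

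\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\Large\bf Supplementary materials}
\end{center}

\section{Proofs of validity and power (Theorems \ref{thm:level}--\ref{thm:rate})}

\subsection{Proof of Theorem \ref{thm:level}}

Let $f\in\cF$ be an array for which the null holds, and condition on the split and the training data. For $e\in\cT$ put
\[
U_e=\big(A_1(e)-\hat P_1^f(e)\big)\big(A_2(e)-\hat P_2^f(e)\big).
\]
These variables are conditionally independent, and $|U_e|\le1$. The conditional mean of $U_e$ is $\operatorname{Cov}(A_1(e),A_2(e))$ plus the product in \eqref{eq:key}, so it is nonnegative. For $a\in\{0,1\}$ and $0\le p\le2\rho$ we have $(a-p)^2\le a+4\rho^2$. Hence $\sum_\cT U_e^2\le V$. Also $\sum_\cT U_e\le T$ by definition.

The function $\log(1-x)+x+x^2$ vanishes at $0$ and has derivative $x(1-2x)/(1-x)$. Thus $\exp(-x-x^2)\le1-x$ for all $x\le1/2$. Since $\lambda\le1/2$,
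\[
\exp(-\lambda T-\lambda^2V)\le\prod_{e\in\cT}(1-\lambda U_e).
\]
The product has conditional mean at most $1$. By Markov's inequality, it is at least $1/\alpha$ with probability at most $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:power}}

Write $X_k=P_k/\rho_k$ and $\Delta=(X_1-X_2)/2$, so that $X_1=H+\Delta$ and $X_2=H-\Delta$. Put
\[
\eta=\varepsilon^2/C,\qquad u=H-\hat H,\qquad v_f=\Delta-g^f(\hat H),\qquad \xi_k=(A_k-P_k)/\rho_k .
\]
By \eqref{eq:lip}, every vector $\Delta-g^f(h)$ has entries bounded by $3/2$. Entrywise, we also have $|u|\le1$, $|\xi_k|\le1/\rho_k$, $\E\xi_k^2\le1/\rho_k$ and $\E|\xi_k|\le2$.

Since $\varepsilon\le1$, \eqref{eq:cond} gives $N\rho_*\varepsilon^2\ge C^2$ and $N\rho_1\rho_2\ge C^2$. For large $C\ge360$ it follows that $\lambda=(N\rho_1\rho_2)^{-1/2}$ and
\begin{equation}\label{eq:union}
\cN(\eta)\exp(-N\rho_*\varepsilon^2/180)\le\exp(-C^2/360)\le\beta/5 .
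\end{equation}

\emph{Step 1: the test set retains the distance.} The pair obtained from \eqref{eq:restrict} with $H$ in place of $\hat H$ satisfies the null. By the definition of $D$,
\[
\|\Delta-g^f(H)\|^2\ge N\varepsilon^2\quad\text{for all } f\in\cF .
\]
For fixed $f$, the quantity $\|\Delta-g^f(H)\|_\cT^2$ is a sum of independent variables in $[0,9/4]$ with mean $\mu\ge N\varepsilon^2/2$. By Chernoff's bound, it is below $N\varepsilon^2/4$ with probability at most $\exp(-\mu/18)\le\exp(-N\varepsilon^2/36)$.

Apply this to an $\eta$-net of $\{g^f(H)\}$. By \eqref{eq:union}, outside an event of probability at most $\beta/5$,
\[
\|\Delta-g^f(H)\|_\cT\ge\sqrt N(\varepsilon/2-\eta)\quad\text{for all } f\in\cF .
\]
Suppose in addition that $\|u\|^2\le N\varepsilon^2/C$. Then the Lipschitz bound \eqref{eq:lip} gives
\begin{equation}\label{eq:far}
\|v_f\|_\cT\ge\sqrt N\big(\varepsilon/2-\eta-\varepsilon/\sqrt C\big)\ge\sqrt N\,\varepsilon/3\quad\text{for all } f\in\cF .
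\end{equation}
Both events depend only on the split and the training data. From now on we condition on these and assume that both events hold.

\emph{Step 2: decomposition.} The summand in \eqref{eq:T}, divided by $\rho_1\rho_2$, equals $(\xi_1+u+v_f)(\xi_2+u-v_f)$. Therefore
\begin{equation}\label{eq:dec}
\frac T{\rho_1\rho_2}=\|u\|_\cT^2+R+\sup_{f\in\cF}Z_f,
\end{equation}
where
\[
R=\sum_\cT(\xi_1\xi_2+u\xi_1+u\xi_2),\qquad Z_f=\sum_\cT v_f(\xi_2-\xi_1)-\|v_f\|_\cT^2 .
\]
The terms of $R$ are centered and uncorrelated, and $\rho_1+\rho_2\le1$. So $\operatorname{Var}R\le2N/(\rho_1\rho_2)$. By Chebyshev's inequality and \eqref{eq:cond}, with probability at least $1-\beta/5$,
\begin{equation}\label{eq:R}
R\le\sqrt{10/\beta}\;N\varepsilon^2/C .
\end{equation}

\emph{Step 3: the supremum.} For fixed $f$, the sum in $Z_f$ has independent centered terms bounded by $3/\rho_*$, and its variance is at most $2\|v_f\|_\cT^2/\rho_*$. Bernstein's inequality and \eqref{eq:far} give
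\[
\Pr\big(Z_f>-\|v_f\|_\cT^2/2\big)\le\exp(-\rho_*\|v_f\|_\cT^2/20)\le\exp(-N\rho_*\varepsilon^2/180).
\]
By \eqref{eq:union}, with probability at least $1-\beta/5$ we have $Z_f\le-N\varepsilon^2/18$ for all members of an $\eta$-net of $\{g^f(\hat H)\}$.

Replacing an arbitrary $f$ by the nearest member of the net changes $Z_f$ by at most $\eta\sum_\cT(|\xi_1|+|\xi_2|)+3\eta N$. By Markov's inequality, $\sum_\cT(|\xi_1|+|\xi_2|)\le20N/\beta$ with probability at least $1-\beta/5$. On these events, \eqref{eq:dec} and \eqref{eq:R} yield, for large $C$,
\[
\frac T{\rho_1\rho_2}\le N\varepsilon^2\Big(\frac{4+\sqrt{10/\beta}+20/\beta}{C}-\frac1{18}\Big)\le-\frac{N\varepsilon^2}{20}.
\]

\emph{Step 4: the p-value.} The last display and \eqref{eq:cond} give $\lambda T\le-C/20$. Since $\rho_k+4\rho_k^2\le3\rho_k$, we have $\E V\le9N\rho_1\rho_2$. So $\lambda^2V\le45/\beta$ with probability at least $1-\beta/5$. Then $\hat p\le\exp(-C/20+45/\beta)\le\alpha$ for large $C$. We have excluded five events of probability at most $\beta/5$ each, together with the event $\|u\|^2>N\varepsilon^2/C$. \qed

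\subsection{Proof of Theorem \ref{thm:rate}}

We need two lemmas.

\begin{lemma}\label{lem:net}
Let $0<\eta\le1$. For common links, $\log\cN(\eta)\le4/\eta$. For an index family, $\log\cN(\eta)\le m\log(7N/\eta)$.
\end{lemma}

\begin{proof}
For a common link, $g_e^f=g$ does not depend on $e$. Classify $g$ by the integers $\lfloor3g(j\eta/3)/\eta\rfloor$, $0\le j\le3/\eta$. By \eqref{eq:lip}, the first is zero and consecutive ones differ by at most one. So there are at most $3^{3/\eta}$ classes, and two functions in one class differ by at most $\eta$ on $[0,1]$. Choose one member of each nonempty class.

For an index family and fixed $h$, the value $g_e^f(h(e))\in[-1,1]$ is a nonincreasing function of $z_e'\theta$. There are at most $3/\eta$ multiples of $\eta$ in $[-1,1]$. Whether the value is at least a given multiple is determined by the sign ($-$, $0$ or $+$) of one affine function of $\theta$. Thus $g^f(h)$ is determined to within $\eta$ by the signs of $L\le3N/\eta$ affine functions on $\R^m$. The largest possible number $F(L,m)$ of sign vectors satisfies $F(L,m)\le F(L-1,m)+2F(L-1,m-1)$, because a new hyperplane cuts each face that it crosses into three. By induction, $F(L,m)\le(2L+1)^m\le(7N/\eta)^m$.
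\end{proof}

\begin{lemma}\label{lem:pilot}
There is an absolute constant $C_0\ge1$ such that, under (C.1), the spectral estimator satisfies $\|\hat H-H\|^2\le8C_0^2Nr_n^2$ with probability at least $1-2/n-2\eu^{-n\rho_*}$.
\end{lemma}

\begin{proof}
We use the following case of Theorem 2.1 of \citet{le}. Let a graph on $\nu$ nodes have independent edges, adjacency matrix $G$, and largest edge probability $\rho$. With probability at least $1-1/\nu$, whenever $G'$ is obtained by deleting the edges at some set of at most $10/\rho$ nodes, the norm $\|G'-\E G\|_{\rm op}$ is at most an absolute constant times $\sqrt{\nu\rho}+\sqrt{d'}$. Here $d'$ is the maximum degree of $G'$.

The training graph of $A_k$ has independent edges with probabilities $P_k/2$. Append two extra nodes, joined only to each other and with probability $\rho_k$, so that the largest probability equals $\rho_k$. By Chernoff's bound, an original node has training degree above $20n\rho_k$ with probability at most $\eu^{-20n\rho_k}$. By Markov's inequality, there are more than $10/\rho_k$ such nodes with probability at most $\eu^{-n\rho_k}$. So for a suitable $C_0$ and $t=C_0\sqrt{n\rho_k}$, we have $\|2B_k-P_k\|_{\rm op}\le t/2$ with probability at least $1-1/n-\eu^{-n\rho_k}$.

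The rest is the usual argument for rank penalties \citep{bunea}. The thresholded matrix $\tilde P$, of rank $\tilde d$ say, minimizes $\|2B_k-L\|_F^2+t^2\operatorname{rank}L$. Let $L$ have rank at most $d$, and put $a=\|\tilde P-P_k\|_F$ and $b=\|L-P_k\|_F$. Comparing the two values of the objective gives
\[
a^2+t^2\tilde d\le b^2+t^2d+t\sqrt{\tilde d+d}\,(a+b)\le b^2+t^2(\tilde d+2d)+\frac{a^2+b^2}2 .
\]
Hence $a^2\le3b^2+4t^2d$. Clipping does not increase the error, and $2N\ge n^2/2$. So for every $d$,
\[
\frac{\|\hat P_k-P_k\|^2}{N\rho_k^2}\le6b_d^2+\frac{8C_0^2d}{n\rho_k}.
\]
The claim follows from the triangle inequality.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}.} Let $C=C(\alpha,\beta/2)$ be the constant of Theorem~\ref{thm:power}, and take $\varepsilon=D$. In both cases $1\ge\varepsilon^2\ge C'/(n\rho_*)$. Hence $n\rho_*\ge C'$ and
\[
N\rho_*\varepsilon^4\ge N\rho_1\rho_2\varepsilon^4\ge C'^2/4 .
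\]
For large $C'$, this gives the first condition in \eqref{eq:cond}. In case (i), Lemma~\ref{lem:net} reduces the second condition to $N\rho_*\varepsilon^4\ge4C^2$, which also follows. In case (ii), $C/\varepsilon^2\le n$ once $C'\ge C$, so $\log\cN(\varepsilon^2/C)\le5m\log n$. The second condition then holds once $C'\ge5C$.

Finally, if $C'\ge8C_0^2C$, Lemma~\ref{lem:pilot} gives
\[
\Pr\big(\|\hat H-H\|^2>N\varepsilon^2/C\big)\le2/C'+2\eu^{-C'},
\]
which is at most $\beta/2$ for large $C'$. \qed

\section{Proofs of the lower bounds (Theorems \ref{thm:minimax} and \ref{thm:overlap})}

We use three standard facts. Let $\M_0$ be a mixture of laws under each of which a given test rejects with probability at most $\alpha$. For any law $\M_1$,
\begin{equation}\label{eq:lecam}
\M_1(\text{reject})\le\alpha+\operatorname{TV}(\M_0,\M_1),
\end{equation}
and $\operatorname{TV}\le\frac12\sqrt{\chi^2}$, with the $\chi^2$ divergence taken in either direction. Next, by the Cauchy--Schwarz inequality,
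\begin{equation}\label{eq:cs}
\M_1(\text{accept})\ge\frac{(1-\alpha)^2}{1+\chi^2(\M_0\,\|\,\M_1)} .
\end{equation}
Finally, consider a law on $\{0,1\}^2$ with means $p,q\in(0,1/2]$ and covariance $\gamma$. It differs from the product law with the same means by $\pm\gamma$ in each cell. Its $\chi^2$ divergence from that product law is therefore
\begin{equation}\label{eq:table}
\frac{\gamma^2}{p(1-p)q(1-q)}\le\frac{4\gamma^2}{pq}.
\end{equation}

Call $(P_1,P_2)$ \emph{comonotone} if the points $(P_1(e),P_2(e))$ are totally ordered in the coordinatewise order. As before, $X_k=P_k/\rho_k$.

\begin{lemma}\label{lem:closure}
A level-$\alpha$ test of ordinal similarity rejects with probability at most $\alpha$ at every comonotone pair.
\end{lemma}

\begin{proof}
For $t\in(0,1)$, put $Q_1=(1-t)P_1+tP_2$ and $Q_2=tP_1+(1-t)P_2$. Both increase strictly along the chain of distinct points, and both vanish only at the origin. Linear interpolation gives a monotone link with $Q_2=f(Q_1)$. The rejection probability is a polynomial in the edge probabilities, so we may let $t\to0$.
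\end{proof}

\begin{lemma}\label{lem:couple}
Let $\cF$ be a family of common links. Suppose that there are $J$ disjoint couples $(e,e')$ with $X_1(e)-X_1(e')\ge\delta$ and $X_2(e')-X_2(e)\ge\delta$, where $\delta>0$. Then $D^2\ge J\delta^2/(4N)$.
\end{lemma}

\begin{proof}
A null pair has $Q_1(e)\le Q_1(e')$ or $Q_2(e)\ge Q_2(e')$. In the corresponding network, the normalized errors at $e$ and $e'$ differ by at least $\delta$. Their squares therefore sum to at least $\delta^2/2$. Now sum over the couples.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bounds follow from Theorem~\ref{thm:level} and Theorem~\ref{thm:rate}(i). For each lower bound we construct a prior on $\cP_d$ under which $D\ge\delta/8$ with probability tending to one as $n\to\infty$, uniformly in the other parameters. We then show that the resulting law $\M_1$ is within $(1-\alpha-\beta)/2$ in total variation of a null mixture $\M_0$. By \eqref{eq:lecam}, this gives $\varepsilon^*\ge\delta/8$ for $n\ge n_0$.

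\medskip\noindent\textbf{Part (i).} We adapt the planted rank-one construction of \citet{ghosh}, so that the alternative is far from every monotone link. Assume that $\rho_2=\rho_*$; otherwise exchange the roles of the networks in what follows. Let $\delta^2=c/(n\rho_*)$ with $c\le1/9$. Fix signs $s_i$ with $|\sum_is_i|\le1$, let $\sigma_i$ be independent uniform signs, and set
\[
X_1(i,j)=\tfrac12+\tfrac\delta2s_is_j,\qquad X_2(i,j)=X_1(i,j)+\delta\sigma_i\sigma_j .
\]
Since $\delta\le1/3$, this pair lies in $\cP_3$. Let $\M_0$ be the law of the null pair with $X_2=X_1$.

Node pairs with $s_is_j=1$ and $\sigma_i\sigma_j=-1$ have $(X_1,X_2)=\frac12(1+\delta,1-\delta)$. Those with $s_is_j=-1$ and $\sigma_i\sigma_j=1$ have $(X_1,X_2)=\frac12(1-\delta,1+\delta)$. For $n\ge4$, each value of $s_is_j$ occurs at least $N/3$ times, and the signs $\sigma_i\sigma_j$ are pairwise independent. By Chebyshev's inequality, each of the two types occurs at least $N/8$ times with probability $1-O(1/N)$. Lemma~\ref{lem:couple} then gives $D^2\ge\delta^2/32$.

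Let $\omega_i=\sigma_i\sigma_i'$, where $\sigma'$ is an independent copy of $\sigma$. With $p_{ij}=\rho_*X_1(i,j)\in[\rho_*/3,1/2]$,
\[
1+\chi^2(\M_1\,\|\,\M_0)=\E\prod_{i<j}(1+a_{ij}\omega_i\omega_j),\qquad
a_{ij}=\frac{\rho_*^2\delta^2}{p_{ij}(1-p_{ij})}\le\frac{6c}n .
\]
Every monomial in $\omega$ has nonnegative mean, so the expectation does not decrease if each $a_{ij}$ is replaced by $6c/n$. It is therefore at most
\[
\E\exp\Big\{\frac{3c}n\Big(\sum_i\omega_i\Big)^2\Big\}\le(1-6c)^{-1/2}.
\]
The last step uses that the even moments of $n^{-1/2}\sum_i\omega_i$ are at most those of a standard normal variable. Taking $c$ small proves part (i).

\medskip\noindent\textbf{Part (ii).} We use moment matching, in the spirit of \citet{juditsky}. Put
\[
r=\lfloor d/2\rfloor,\qquad w=\lfloor n/(2r)\rfloor,\qquad K=\lceil3\log_2n\rceil,\qquad \delta^2=\frac1{200\,w\rho K}.
\]
We have $n/(2d)\le n/(4r)\le w\le3n/(2d)$, and $K\le5\log n$ for $n\ge5$. It follows that $\delta^2\ge d/(1500\,n\rho\log n)$. Since $w\rho\ge(\log n)/2$, it also follows that $\delta K\le1/4$.

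Choose $\lfloor n/2\rfloor$ nodes, and form $r$ disjoint groups of size $w$ among the others. A \emph{cell} is the set of the $w$ pairs joining one chosen node to one group. There are $M=r\lfloor n/2\rfloor\le n^2$ cells, and $Mw\ge N/4$. Outside the cells set $X_1=X_2=0$. On each cell, independently, set
\[
(X_1,X_2)=\Big(\tfrac12+\delta j+\tfrac\delta2\zeta,\ \ \tfrac12+\delta j-\tfrac\delta2\zeta\Big),
\]
where $j$ has the binomial law $\pi_j=\binom Kj2^{-K}$ and $\zeta=\pm1$. These values lie in $[1/4,1]$. Each matrix has rank at most $2r$, so the pair lies in $\cP_d$.

Under the first prior, let $\zeta=(-1)^j$. When $j$ increases by one, one coordinate stays fixed and the other increases by $2\delta$. The pair is thus comonotone, and by Lemma~\ref{lem:closure} the resulting law may serve as $\M_0$.

Under the second prior, which defines $\M_1$, let $\zeta$ be a uniform sign independent of $j$. Let $M_{j,\zeta}$ count the cells with the values $(j,\zeta)$. Then
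\[
\E\sum_j|M_{j,+}-M_{j,-}|\le\sum_j\sqrt{M\pi_j}\le\sqrt{M(K+1)} .
\]
So $\sum_j\min(M_{j,+},M_{j,-})\ge M/4$ with probability at least $1-2\sqrt{(K+1)/M}$, which tends to one. Couple cells that have equal $j$ and opposite $\zeta$. Lemma~\ref{lem:couple} applies with $J\ge N/16$ and gives $D^2\ge\delta^2/64$.

It remains to bound the total variation. Let $\Q_{j,\zeta}$ be the law of the $2w$ edge indicators of one cell. The laws of a cell under the two priors differ by
\[
\tfrac12\sum_j(-1)^j\pi_j\,(\Q_{j,+}-\Q_{j,-}).
\]
Fix $\zeta$. Denote the indicators by $a_1,\dots,a_{2w}$, and their means under $\Q_{0,\zeta}$ by $p_i\in[\rho/4,1/2]$. Under $\Q_{j,\zeta}$ every mean is larger by $\rho\delta j$. Hence
\[
\frac{d\Q_{j,\zeta}}{d\Q_{0,\zeta}}=\prod_{i=1}^{2w}(1+jW_i)=\sum_{\ell=0}^{2w}j^\ell S_\ell,\qquad W_i=\frac{\rho\delta\,(a_i-p_i)}{p_i(1-p_i)},
\]
where $S_\ell$ is the elementary symmetric polynomial of degree $\ell$ in the $W_i$. Under $\Q_{0,\zeta}$ the $W_i$ are independent and centered, with $\E W_i^2\le8\rho\delta^2$. So the $S_\ell$ are orthogonal, and $\E S_\ell^2\le(16w\rho\delta^2)^\ell/\ell!$.

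The sum $\sum_j(-1)^j\pi_jj^\ell$ is a multiple of a $K$th finite difference. It vanishes for $\ell<K$, and it is always at most $K^\ell$ in absolute value. Using $\ell!\ge(\ell/\eu)^\ell$, we obtain
\[
\Big\|\sum_j(-1)^j\pi_j\Q_{j,\zeta}\Big\|_1^2\le\sum_{\ell\ge K}\frac{(16w\rho\delta^2K^2)^\ell}{\ell!}\le\sum_{\ell\ge K}(16\,\eu\,w\rho\delta^2K)^\ell\le\sum_{\ell\ge K}4^{-\ell}\le4^{1-K}.
\]
The total variation for one cell is therefore at most $2^{-K}\le n^{-3}$. The cells are independent, so $\operatorname{TV}(\M_0,\M_1)\le1/n$. \qed

\subsection{Proof of Theorem \ref{thm:overlap}}

Let $\kappa=\eu^\delta$, and consider the staircase with corners
\[
t_{2j}=(\kappa^{2j+1},\,c\kappa^{2j}),\qquad t_{2j+1}=(\kappa^{2j+1},\,c\kappa^{2j+2}),\qquad j\in\mathbb Z .
\]
Together with the origin, these points are totally ordered.

Let $(p,q)=(P_1(e),P_2(e))$ be different from the origin, and choose $j$ with $\kappa^{2j+1}\le p\le\kappa^{2j+3}$. If $q\le c\kappa^{2j+2}$, then $q\ge cp/\kappa$ places the point in the triangle with vertices $t_{2j},t_{2j+1},t_{2j+2}$. Otherwise $q\le c\kappa p$ places it in the triangle with vertices $t_{2j+1},t_{2j+2},t_{2j+3}$. In either case, $(p,q)$ is the mean of a random corner $(Q_1(e),Q_2(e))$ of that triangle.

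Each coordinate of this corner takes values in a set of the form $\{l,\kappa^2l\}$. So $Q_k(e)\le\kappa^2P_k(e)\le1$, and
\[
\operatorname{Var}Q_1(e)=(p-l)(\kappa^2l-p)\le p^2\sinh^2\delta,
\]
where we have maximized over $l$. The same bound holds for $Q_2(e)$, with $q$ in place of $p$.

Draw these corners independently over $e$, and leave the pairs at the origin unchanged. The resulting $(Q_1,Q_2)$ is always comonotone. By Lemma~\ref{lem:closure}, the law of the networks that it generates may serve as $\M_0$. Under $\M_0$ the vectors $(A_1(e),A_2(e))$ are independent over $e$. Each has means $(p,q)$ and covariance $\operatorname{Cov}(Q_1(e),Q_2(e))$, which is at most $pq\sinh^2\delta$ in absolute value.

Let $\M_1$ be the law under $(P_1,P_2)$. By \eqref{eq:table},
\[
1+\chi^2(\M_0\,\|\,\M_1)\le\prod_e\big\{1+4\sinh^4(\delta)\,P_1(e)P_2(e)\big\}\le\eu^I .
\]
The two bounds follow from \eqref{eq:lecam} and \eqref{eq:cs}. \qed

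\section{Proof of Theorem \ref{thm:class}}

Write $\rho=\rho_n$.

\medskip\noindent\textbf{Part (a).} Let $\varphi(x)=cx$, where $0\le c\le1$. Under the null, the statistic $\sum_e\{A_2(e)-cA_1(e)\}$ has mean zero and variance at most $2N\rho$. Under an Erd\H os--R\'enyi alternative it has mean $N\rho(y-cx)$ and the same variance bound. Reject when its absolute value exceeds $\sqrt{2N\rho/\alpha}$. By Chebyshev's inequality, this test has level $\alpha$, and its power tends to one if $N\rho\to\infty$.

Conversely, the null contains $P_1=P_2=0$. So a level-$\alpha$ test accepts two empty networks with probability at least $1-\alpha$. Under the alternative, both networks are empty with probability at least $(1-\rho)^{2N}\ge16^{-N\rho}$. The power can therefore tend to one only if $N\rho\to\infty$.

\medskip\noindent\textbf{Part (b).} Extend $\varphi$ by the constant $\varphi(1)$ beyond $1$. Let $\cF$ consist of the single common link $p\mapsto\rho\varphi(p/\rho)$, and take $\rho_1=\rho_2=\rho$. An Erd\H os--R\'enyi alternative lies in $\cP_1$. Its $D^2$ is at least half the squared distance from $(x,y)$ to the graph of $\varphi$, which is a positive constant. If $n\rho\to\infty$, Theorem~\ref{thm:rate}(i) applies for every $\beta$ once $n$ is large. So Algorithm 1, which has level $\alpha$ by Theorem~\ref{thm:level}, has power tending to one.

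Conversely, since $\varphi$ is nondecreasing and not linear, $\varphi(1)>0$ and there is $x\in(0,1)$ such that $y=x\varphi(1)$ differs from $\varphi(x)$. Independently for each $e$, take the edge probabilities to be $(\rho,\rho\varphi(1))$ with probability $x$, and $(0,0)$ otherwise. This defines a null mixture $\M_0$. Under it, each node pair has means $(\rho x,\rho y)$ and covariance $\rho^2y(1-x)$.

Let $\M_1$ be the law of the Erd\H os--R\'enyi pair $(\rho x,\rho y)$. Since $y\le x$, \eqref{eq:table} gives $1+\chi^2(\M_0\,\|\,\M_1)\le\exp(4N\rho^2)$. By \eqref{eq:cs}, the power can tend to one only if $n\rho\to\infty$.

\medskip\noindent\textbf{Part (c).} There are $x<x'$ with $\varphi(x)>\varphi(x')\ge0$. Necessarily $x\in(0,1)$. Choose $y$ strictly between $\varphi(x')$ and $\varphi(x)$. Since $\varphi(0)=0$, the intermediate value theorem gives $a\in(0,x)$ and $b\in(x,x')$ with $\varphi(a)=\varphi(b)=y$.

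Independently for each $e$, draw $P_1(e)$ from $\{\rho a,\rho b\}$ with mean $\rho x$, and set $P_2(e)=\rho y$. Every realization satisfies $H_0(\varphi)$. The mixture is exactly the law of the Erd\H os--R\'enyi pair $(\rho x,\rho y)$, so every level-$\alpha$ test has power at most $\alpha$ there. \qed

\end{document}
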